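# A logarithmic threshold for weak convergence of long-step surrogate projection methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the relaxation parameters of long-step surrogate projection methods may approach 2 without loss of weak convergence in Hilbert space. We consider exact projections on all sets, fixed weights and nondecreasing relaxations $\alpha_n\in[1,2]$. If the extrapolation factor is capped at any constant $L>1$, the method converges weakly for every consistent problem if and only if $\liminf_n(2-\alpha_n)\log n>0$. The same criterion holds for the remotest-set method on arbitrary, possibly infinite, families of sets. Without a cap the criterion becomes $\sup_n\alpha_n<2$. Thus the condition $\sum_n\alpha_n(2-\alpha_n)=\infty$, which suffices for short steps, does not survive any amount of extrapolation. Our examples with two sets disprove two weak convergence theorems stated by Kiwiel and Łopuch.

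**Keywords**

Convex feasibility problems, surrogate inequalities, extrapolation, over-relaxation, weak convergence.

## 1 INTRODUCTION

Let $C_1,\dots,C_N$ be closed convex sets with a common point in a real Hilbert space $\mathcal H$. The *convex feasibility problem* (CFP) asks for a point of

$$C:=C_1\cap\dots\cap C_N. \tag{1}$$

The short-step method moves towards a weighted average of the projections on the sets, with a relaxation parameter $\alpha_n\in(0,2]$. The long-step method (Pierra, 1984; Kiwiel and Łopuch, 1996) multiplies this move by an extrapolation factor $\hat c_n\ge1$. With fixed weights, the short-step method converges weakly to a point of $C$ whenever

$$\sum_n\alpha_n(2-\alpha_n)=\infty \tag{2}$$

(Reich, 1979). Conditions of this type are sharp for related splitting methods (Santamaria, 2026). Kiwiel and Łopuch (1996, Thms 19 and 24(i)) state, with the proofs omitted, that (2) also suffices for long steps. The other weak convergence theorems for long steps known to us, in the absence of regularity assumptions, keep $\alpha_n$ away from 2 (Combettes, 1997; Cegielski, 2012).

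We show that (2) does not suffice, and we find the condition that replaces it. Cap the extrapolation factor at $L$, use exact projections and fixed weights, and let $\{\alpha_n\}\subset[1,2]$ be nondecreasing. Then there are three regimes.

| Cap | Weak convergence for every CFP |
|---|---|
| $L=1$ | holds if $\sum_n(2-\alpha_n)=\infty$ (Reich, 1979) |
| $1<L<\infty$ | holds iff $\liminf_n(2-\alpha_n)\log n>0$ (Corollary 11) |
| $L=\infty$ | holds iff $\sup_n\alpha_n<2$ (Theorem 12) |

The middle row is our main result. For example, lengthening the short step by at most one per cent is always safe for $\alpha_n=2-1/\log(n+3)$. It can destroy weak convergence for $\alpha_n=2-1/\log^2(n+3)$. The same threshold governs the relaxation method of Agmon (1954) and Motzkin and Schoenberg (1954) for infinite systems of linear inequalities.

The positive result rests on an inequality for the last iterate. Its proof adapts the running averages of Zamani and Glineur (2023, 2024). Our examples add new orthogonal directions at each step, as in the last-iterate lower bounds of those papers and of Harvey et al. (2019). Recovering a problem from prescribed iterates is the interpolation idea of Taylor et al. (2017). In the examples of Hundal (2004) and of Bauschke and Tung (2026), norm convergence fails while weak convergence persists. Here weak convergence itself fails.

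The algorithm is stated in §2. Convergence above the threshold is proved in §3 and divergence below it in §4. Uncapped steps are treated in §5.

We write $P_D$ and $d_D$ for the projector on and the distance to a closed convex set $D$, and we let $\epsilon_n=2-\alpha_n$. A Fejér monotone sequence converges weakly if all its weak cluster points lie in the target set (Bauschke and Borwein, 1996, Thm 2.16). Since continuous convex functions are weakly lower semicontinuous, this gives

**Lemma 1** *Let $G\ge0$ be continuous and convex, with $C=\{x:G(x)=0\}\neq\emptyset$. If $\{x^n\}$ is Fejér monotone w.r.t. $C$ and $G(x^n)\to0$, then $\{x^n\}$ converges weakly to a point of $C$.*

## 2 A CAPPED ALGORITHM AND ITS BASIC PROPERTIES

**Algorithm 2**

*Step 0 (Initiation).* Choose $x^0\in\mathcal H$, weights $\lambda_i>0$ with $\sum_i\lambda_i=1$, relaxations $\alpha_n\in(0,2]$ and caps $L_n\in[1,\infty]$. Set $n=0$.

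*Step 1 (Projections).* Compute $a^{in}=x^n-P_{C_i}x^n$ for all $i$. Stop if all these vectors vanish.

*Step 2 (Surrogate construction).* Set

$$\hat a^n=\sum_i\lambda_ia^{in},\qquad \hat c_n=\sum_i\lambda_i\|a^{in}\|^2\big/\|\hat a^n\|^2 .$$

*Step 3 (Relaxation).* Set $x^{n+1}=x^n-\alpha_n\min\{\hat c_n,L_n\}\,\hat a^n$. Increase $n$ by 1 and return to Step 1.

**Remark 3** For $L_n\equiv1$ this is the short-step method. For $L_n\equiv\infty$ it is the method of Kiwiel and Łopuch (1996), with exact projections and with every set in every working set. In their terminology, that method is linearly focusing and considers remotest sets.

We also study the *remotest-set method* for an arbitrary family $\{C_i\}$ of closed convex sets with intersection $C\neq\emptyset$:

$$x^{n+1}=x^n+\alpha_n(P_{C_{i_n}}x^n-x^n),\qquad d_{C_{i_n}}(x^n)=\sup_i d_{C_i}(x^n). \tag{3}$$

The supremum is assumed to be attained at each iterate. For both methods we may suppose that $x^n\notin C$ for all $n$. Both are then versions of the subgradient method of Polyak (1969).

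**Lemma 4** *For Algorithm 2 let $G=(\sum_i\lambda_id_{C_i}^2)^{1/2}$. For (3) let $G=\sup_id_{C_i}$ and $L_n\equiv1$. Put $G_n=G(x^n)$. Then $G$ is convex, 1-Lipschitz and vanishes exactly on $C$, and*

$$x^{n+1}=x^n-\alpha_nw_nG_ng^n,\quad g^n\in\partial G(x^n),\quad 1\le w_n\le L_n,\quad w_n\|g^n\|^2\le1. \tag{4}$$

*Any sequence satisfying (4) with such a function $G$ is Fejér monotone w.r.t. $C$, and*

$$\sum_n\alpha_n(2-\alpha_n)w_nG_n^2\le d_C^2(x^0). \tag{5}$$

*Proof.* The properties of $G$ follow from those of distance functions. For Algorithm 2 take $g^n=\nabla G(x^n)=\hat a^n/G_n$, which is nonzero because $x^n$ does not minimize $G$. Then $\hat c_n=\|g^n\|^{-2}\ge1$, and we take $w_n=\min\{\hat c_n,L_n\}$. For (3) take $g^n=(x^n-P_{C_{i_n}}x^n)/G_n$ and $w_n=1$.

If $z\in C$, then $\langle g^n,x^n-z\rangle\ge G_n$, so (4) gives

$$\|x^{n+1}-z\|^2\le\|x^n-z\|^2-\alpha_n(2-\alpha_n)w_nG_n^2 .$$

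Summation yields (5). ∎

**Remark 5** Kiwiel and Łopuch (1996, Rem. 3) also use weights proportional to $\|a^{in}\|^\gamma$ on the violated sets, with $\gamma\ge0$. These fit (4) as well. Let $F=(\sum_id_{C_i}^{\gamma+2})^{1/(\gamma+2)}$. Then

$$\hat a^n=\vartheta_nF(x^n)\nabla F(x^n),\qquad \hat c_n=1/(\vartheta_n\|\nabla F(x^n)\|^2),$$

with $\vartheta_n\in[1/N,1]$. Hence (4) holds for $G=F/\sqrt N$, with $NL_n$ in place of $L_n$. The convergence results below therefore cover these weights too.

## 3 CONVERGENCE ABOVE THE THRESHOLD

The residuals $G_n$ need not decrease. However, a large residual must be preceded by residuals whose squares add up to logarithmically more, whatever the relaxations are.

**Lemma 6** *Suppose (4) holds, with $G$ as in Lemma 4 and $\{\alpha_n\}\subset(0,2]$. Let $m<T$ and $\Lambda\ge\max_{m\le n<T}w_n$, and assume $\log(1+(T-m)/\Lambda)\ge2$. Then*

$$G_T^2\,\log\Big(1+\frac{T-m}{\Lambda}\Big)\le30E,\qquad\text{where } E=\sum_{n=m}^{T-1}w_nG_n^2. \tag{6}$$

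*Proof.* For $m\le k\le T$ let $\tau_k=\Lambda+\sum_{j=k}^{T-1}w_j$. For $m\le n<T$ put

$$\pi_n=\frac{w_n}{\tau_n},\qquad V_n=\sum_{k=m}^n\pi_k,\qquad A_n=\sum_{k=m}^n\pi_kG_k,\qquad h_n=\alpha_nw_nG_n,$$

and let $V=V_{T-1}$. Since $\tau_k\le2\tau_{k+1}$, we have $\log(\tau_k/\tau_{k+1})\le w_k/\tau_{k+1}\le2\pi_k$. Hence

$$V\ge\tfrac12\log(1+(T-m)/\Lambda)\ge1. \tag{7}$$

Let $Y^n=\sum_{k=m}^{n-1}\pi_k(x^n-x^k)$, so that $Y^m=0$ and $Y^{n+1}=Y^n-V_nh_ng^n$. The subgradient inequality gives $\langle g^n,Y^n\rangle\ge V_nG_n-A_n$, and (4) gives $h_n\|g^n\|^2\le2G_n$. Therefore

$$\|Y^{n+1}\|^2\le\|Y^n\|^2+2V_nh_nA_n\le\|Y^n\|^2+4Vw_nG_nA_n .$$

Put $M_k=\tau_k^{-1}\sum_{n=k}^{T-1}w_nG_n$, with $M_T=0$. Summing over $n$ and changing the order of summation, we get

$$\|Y^T\|^2\le4VS,\qquad\text{where } S=\sum_{k=m}^{T-1}w_kG_kM_k .$$

We bound $S$ as in the proof of Hardy's inequality. From $w_kG_k=\tau_kM_k-\tau_{k+1}M_{k+1}$ and $2M_kM_{k+1}\le M_k^2+M_{k+1}^2$ we obtain

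$$2w_kG_kM_k\ge w_kM_k^2+\tau_kM_k^2-\tau_{k+1}M_{k+1}^2 .$$

Thus $\sum_kw_kM_k^2\le2S$. The Cauchy–Schwarz inequality then gives $S^2\le2SE$, so $S\le2E$. It also gives

$$A_{T-1}^2\le E\sum_k w_k/\tau_k^2\le E/\Lambda\le E .$$

Finally, let $\bar x=V^{-1}\sum_k\pi_kx^k$. Since $G$ is convex and 1-Lipschitz,

$$VG_T\le VG(\bar x)+V\|x^T-\bar x\|\le A_{T-1}+\|Y^T\|\le(1+\sqrt8)\sqrt{VE}.$$

Hence $VG_T^2\le15E$, and (7) yields (6). ∎

**Theorem 7** *Suppose $\{\alpha_n\}\subset(0,2]$ satisfies*

$$\liminf_n\alpha_n(2-\alpha_n)\log n>0 .$$

*Let $\{x^n\}$ be generated either by (3), or by Algorithm 2 with $L_n=O(n^\theta)$ for some $\theta\in[0,1)$. Then $\sup_id_{C_i}(x^n)\to0$, and $\{x^n\}$ converges weakly to a point of $C$.*

*Proof.* Apply Lemma 6 with $m=\lceil T/2\rceil$ and $\Lambda=\max_{m\le n<T}L_n$. For large $T$, the logarithm in (6) is at least $\frac12(1-\theta)\log T$. There is also $c>0$ such that, for large $T$, $\alpha_n(2-\alpha_n)\ge c/\log T$ whenever $m\le n<T$. Hence

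$$G_T^2\le\frac{60}{c(1-\theta)}\sum_{n\ge T/2}\alpha_n(2-\alpha_n)w_nG_n^2 .$$

The right side tends to 0 by (5), and Lemma 1 applies. ∎

## 4 DIVERGENCE BELOW THE THRESHOLD

Let

$$\Sigma_T=\sum_{n=0}^T\frac{\epsilon_n}{T-n+1}.$$

Up to a constant factor, this is what the left side of (5) spends on residuals that grow like $(T-n+1)^{-1/2}$ until time $T$. We show that such growth can occur again and again.

**Theorem 8** *Let $L>1$. Suppose $\{\alpha_n\}\subset[1,2]$, $\alpha_n\to2$ and $\liminf_T\Sigma_T=0$.*

*(i) There are two closed convex sets in $\ell_2$ with a common point, and a starting point, with the following property. For equal weights and any caps $L_n\in[L,\infty]$, Algorithm 2 has $\hat c_n=L$ for all $n$, and its iterates do not converge weakly.*

*(ii) There are countably many halfspaces in $\ell_2$ with a common point, and a starting point, for which (3) determines a unique sequence, and this sequence does not converge weakly.*

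We first show how to recover two sets from a prescribed sequence. Given $\{x^n\}$ in a Hilbert space $\mathcal K$ with $\Delta^n:=x^n-x^{n+1}\neq0$, let

$$u^n=\frac{\Delta^n}{\|\Delta^n\|},\qquad \delta_n=\frac{\|\Delta^n\|}{\alpha_n},\qquad \ell_n(x)=\langle u^n,x-x^n\rangle+\delta_n .$$

Given also numbers $c_n>1$, let

$$p^n=x^n-\frac{\delta_n}{c_n}u^n,\qquad t_n=\frac{\delta_n}{c_n}\sqrt{c_n-1}.$$

**Lemma 9** *Suppose that*

$$\ell_n(0)\le0\quad\forall n,\qquad\qquad \ell_n(p^m)\le\sqrt{c_n-1}\;t_m\quad\forall m\neq n. \tag{8}$$

*Then the sets*

$$C_\pm=\{(x,t)\in\mathcal K\times\mathbb R:\ \ell_n(x)\le\pm\sqrt{c_n-1}\;t\ \ \forall n\}$$

*contain the origin. Algorithm 2 with equal weights and caps $L_n\ge c_n$, started at $(x^0,0)$, generates the points $(x^n,0)$ and has $\hat c_n=c_n$.*

*Proof.* For $m=n$ the second relation of (8) holds with equality. Hence $(p^n,\pm t_n)$ lies in $C_\pm$ and on the boundary of its $n$th halfspace. The vector

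$$(x^n,0)-(p^n,\pm t_n)=\frac{\delta_n}{c_n}\big(u^n,\mp\sqrt{c_n-1}\big)$$

is an outer normal to that halfspace. So $(p^n,\pm t_n)$ is the projection of $(x^n,0)$ on $C_\pm$. It follows that $\hat a^n=(\delta_n/c_n)(u^n,0)$ and $\hat c_n=c_n$. The next iterate is $(x^n-\alpha_n\delta_nu^n,0)=(x^{n+1},0)$. ∎

The sequence we need has three orthogonal parts. The first drifts slowly near the unit sphere and supplies the energy. The second oscillates, which keeps the extrapolation factor close to 1. The third appears only at isolated times and prevents weak convergence.

**Lemma 10** *Let $\kappa\in(0,1)$, and let $\{\alpha_n\}$ be as in Theorem 8. There are an index $n_0$, as large as we wish, and a sequence $\{x^n\}_{n\ge n_0}$ in $\ell_2$ without a weak limit, such that $\Delta^n\neq0$ and*

$$\|x^n\|^2-\|x^{n+1}\|^2\ge\epsilon_n\|\Delta^n\|^2, \tag{9}$$

$$\langle\Delta^n,x^m+\kappa x^{m+1}\rangle<\tfrac12(1-\kappa)\|\Delta^n\|\,\|\Delta^m\|\qquad\forall m\neq n. \tag{10}$$

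*Proof.* Let $\beta=(1-\kappa^2)/2$, and fix an integer $J$ with $2\kappa^J\le1$. Let $\zeta\in(0,1)$ be small. The constants in $O(\zeta)$ below depend only on $\kappa$, and not on $m$ or $n$.

*The step lengths.* By our assumptions we can choose $n_0=T_0<T_1<\cdots$, with $T_{k+1}\ge T_k+2$, such that

$$\sum_k\Big(\Sigma_{T_k}+3\sup_{n\ge T_k}\epsilon_n\Big)\le\beta\zeta^2 .$$

For $T_k\le n\le T_{k+1}$ put

$$\omega_n=\min\{(n-T_k)^2,\;T_{k+1}-n\},\qquad b_n=(\zeta^{-2}+\beta\omega_n)^{-1/2}\le\zeta .$$

Since $\omega_{n+1}\ge\omega_n-1$ and $\sqrt{\omega_{n+1}}\le\sqrt{\omega_n}+1$, we have

$$b_{n+1}^{-2}\ge b_n^{-2}-\beta,\qquad b_{n+1}=(1+O(\zeta))\,b_n. \tag{11}$$

Moreover,

$$\beta b_n^2\le\frac1{1+(n-T_k)^2}+\frac1{1+T_{k+1}-n}.$$

The choice of the $T_k$ therefore gives $\sum_{n\ge n_0}\epsilon_nb_n^2\le\zeta^2$, and also $\epsilon_n\le\zeta^2$ for $n\ge n_0$.

Let $\eta_n=\zeta^2$ if $n$ is one of the $T_k$, and $\eta_n=0$ otherwise. Then $\eta_n\le\zeta b_n$. Define

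$$R_n=1-8\sum_{j=n_0}^{n-1}\epsilon_jb_j^2-b_n^2-\eta_n^2,\qquad q_n=1-\frac{\beta b_n^2}{R_n}.$$

Then $1-O(\zeta)\le R_n\le1$, $R_{n+1}-R_n=O(\zeta)b_n^2$ and $0<q_n<1$. By (11), $q_n^2\le1-\beta b_n^2\le b_n^2/b_{n+1}^2$. Thus

$$q_nb_{n+1}\le b_n. \tag{12}$$

*The points.* Let the vectors $e$, $e^n$, $f^n$ ($n\ge n_0$) be orthonormal. Starting from $y^{n_0}=\sqrt{R_{n_0}}\,e^{n_0}$ and $v^{n_0}=f^{n_0}$, set

$$y^{n+1}=q_ny^n+(R_{n+1}-q_n^2R_n)^{1/2}e^{n+1},\qquad v^{n+1}=-\kappa v^n+(1-\kappa^2)^{1/2}f^{n+1},$$

$$x^n=y^n+b_nv^n+\eta_ne .$$

The first radicand equals $(2\beta+O(\zeta))b_n^2$, so it is positive. We have $\|y^n\|^2=R_n$ and $\langle v^n,v^m\rangle=(-\kappa)^{|n-m|}$. Hence

$$\|x^n\|^2-\|x^{n+1}\|^2=8\epsilon_nb_n^2. \tag{13}$$

Since $\langle x^n,e\rangle=\eta_n$ does not converge, $\{x^n\}$ has no weak limit.

*The drifting part.* Let $D^n=y^n-y^{n+1}$. For $j\le n$, (12) gives

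$$\langle D^n,y^j\rangle=\beta b_n^2\,\frac{R_j}{R_n}\,q_j\cdots q_{n-1}\le(\beta+O(\zeta))\,b_nb_j .$$

For $j>n$,

$$\langle D^n,y^j\rangle=(q_nR_n-R_{n+1})\,q_{n+1}\cdots q_{j-1}=-(\beta+O(\zeta))\,b_n^2\,q_{n+1}\cdots q_{j-1}.$$

Taking $j=n$ and $j=n+1$ shows that $\|D^n\|^2=(2\beta+O(\zeta))b_n^2$. Together with (11), these formulas also give

$$\frac{\langle D^n,y^m+\kappa y^{m+1}\rangle}{b_nb_m}\le\begin{cases}(1+\kappa)\beta+O(\zeta)&\text{if } m<n,\\ -(1+\kappa)\beta+O(\zeta)&\text{if } n<m\le n+J,\\ 0&\text{if } m>n+J.\end{cases} \tag{14}$$

*The remaining parts.* Let $z^n=b_nv^n+\eta_ne$. By (11) and $\eta_n\le\zeta b_n$, the vectors

$$(z^n-z^{n+1})/b_n\quad\text{and}\quad(z^m+\kappa z^{m+1})/b_m$$

differ in norm by $O(\zeta)$ from $v^n-v^{n+1}$ and $v^m+\kappa v^{m+1}$, respectively.

Now $\langle v^j,v^m+\kappa v^{m+1}\rangle$ equals $0$ for $j>m$ and $2\beta(-\kappa)^{m-j}$ for $j\le m$. So $\langle v^n-v^{n+1},v^m+\kappa v^{m+1}\rangle$ equals $0$ for $m<n$ and $-2(1+\kappa)\beta(-\kappa)^{m-n-1}$ for $m>n$. By the choice of $J$,

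$$\frac{\langle z^n-z^{n+1},z^m+\kappa z^{m+1}\rangle}{b_nb_m}\le O(\zeta)+\begin{cases}0&\text{if } m<n,\\ 2(1+\kappa)\beta&\text{if } n<m\le n+J,\\ (1+\kappa)\beta&\text{if } m>n+J.\end{cases} \tag{15}$$

*Conclusion.* Since $\|v^n-v^{n+1}\|^2=2(1+\kappa)$, we have

$$\|\Delta^n\|^2=\big(2(1+\kappa+\beta)+O(\zeta)\big)b_n^2 .$$

For small $\zeta$ this lies in $(0,8b_n^2]$, so (13) gives (9). Next, $(1-\kappa)(1+\kappa+\beta)=(3-\kappa)\beta$, so the right side of (10) equals $((3-\kappa)\beta+O(\zeta))b_nb_m$. By (14) and (15), the left side is at most $((1+\kappa)\beta+O(\zeta))b_nb_m$. Since $1+\kappa<3-\kappa$, (10) holds for small $\zeta$. ∎

*Proof of Theorem 8.* Choose $\kappa\in(0,1)$ with $s:=\kappa/(1+\kappa)>1/(2L)$. Apply Lemma 10 with $n_0$ so large that $s\ge1/(\alpha_nL)$ for $n\ge n_0$. Put $c_n=L$. We shall arrange the following strict form of (8):

$$\ell_n(0)\le0\quad\forall n,\qquad\qquad\ell_n(p^m)<(1-1/L)\,\delta_m\quad\forall m\neq n. \tag{16}$$

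Since $\|x^m-p^m\|=\delta_m/L$, this implies

$$\ell_n(x^m)<\delta_m=\ell_m(x^m)\qquad\forall m\neq n. \tag{17}$$

First let $m,n\ge n_0$. By (9) and $\alpha_n\ge1$,

$$2\langle\Delta^n,x^n\rangle\ge(1+\epsilon_n)\|\Delta^n\|^2\ge(2/\alpha_n)\|\Delta^n\|^2 .$$

This means that $\ell_n(0)\le0$, and so $\ell_n\le\langle u^n,\cdot\rangle$. Dividing (10) by $(1+\kappa)\|\Delta^n\|$ gives

$$\langle u^n,x^m-s\Delta^m\rangle<(\tfrac12-s)\|\Delta^m\| .$$

The point $p^m=x^m-\Delta^m/(\alpha_mL)$ is at distance $(s-1/(\alpha_mL))\|\Delta^m\|$ from $x^m-s\Delta^m$. Therefore

$$\ell_n(p^m)<\Big(\frac12-\frac1{\alpha_mL}\Big)\|\Delta^m\|\le(1-1/L)\,\delta_m .$$

It remains to extend the sequence back to index 0. Suppose (16) holds for all indices greater than $j$. Adjoin to the space a unit vector $u^j$ orthogonal to it, choose $\delta_j>\delta_{j+1}/(1-1/L)$, and set $x^j=x^{j+1}+\alpha_j\delta_ju^j$. On the old space, which contains $0$ and all $p^m$ with $m>j$, we have $\ell_j=(1-\alpha_j)\delta_j\le0$. For $n>j$, (17) gives

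$$\ell_n(p^j)=\ell_n(x^{j+1})\le\delta_{j+1}<(1-1/L)\,\delta_j .$$

Thus (16) holds from index $j$ on. After $n_0$ such extensions it holds for all indices.

Assertion (i) now follows from Lemma 9. For (ii), take the halfspaces $\{x:\ell_n(x)\le0\}$. They contain $0$ and have unit normals. By (17), the $m$th of them is the unique remotest one from $x^m$, and (3) maps $x^m$ to $x^m-\alpha_m\delta_mu^m=x^{m+1}$. ∎

**Corollary 11** *Let $\{\alpha_n\}\subset[1,2]$ be nondecreasing. Suppose $\inf_nL_n>1$ and $L_n=O(n^\theta)$ for some $\theta\in[0,1)$. The following are equivalent.*

*(i) For every CFP, all weights and every starting point, Algorithm 2 converges weakly to a point of $C$.*

*(ii) For every family of closed convex sets with a common point, every sequence (3) converges weakly to a point of $C$.*

*(iii) $\liminf_n(2-\alpha_n)\log n>0$.*

*Proof.* By Theorem 7, (iii) implies (i) and (ii). If (iii) fails, then $\epsilon_n\downarrow0$ and

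$$\Sigma_{2M}\le\frac1M\sum_{n=0}^{M}\epsilon_n+\epsilon_M(1+\log M).$$

The first term tends to 0, and the second does so along a subsequence. Hence Theorem 8 applies with $L=\inf_nL_n$, and both (i) and (ii) fail. ∎

## 5 UNCAPPED STEPS

Without a cap, one long step can replace the slow growth of the residual. The criterion is then stricter, and it needs no monotonicity.

**Theorem 12** *Let $\{\alpha_n\}\subset[1,2]$ and $L_n\equiv\infty$. Algorithm 2 converges weakly to a point of $C$ for every CFP, all weights and every starting point if and only if*

$$\limsup_n(\alpha_n+\alpha_{n+1})<4. \tag{18}$$

*If (18) fails, then weak convergence fails for two sets in $\ell_2$ with equal weights.*

*Proof.* Suppose (18) holds. Then there is $\epsilon>0$ such that, for large $n$, one of $n-1$ and $n$ lies in $S=\{k:\epsilon_k\ge\epsilon\}$. By (5), $w_kG_k^2\to0$ along $S$. By (4), $G_k$ and $G_{k+1}$ are both at most $3\sqrt{w_k}\,G_k$. So $G_n\to0$, and Lemma 1 applies.

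Suppose (18) fails. Choose $\mathcal T=\{T_k\}$ with $T_0\ge1$, $T_{k+1}\ge T_k+2$ and $\sum_k(\epsilon_{T_k-1}+\epsilon_{T_k})\le1/8$. Let $e,e^0,e^1,\dots$ be orthonormal, and let $x^0=e^0$. We use three kinds of steps.

(a) If $n+1\in\mathcal T$, let $x^{n+1}=\frac14e+\sigma_ne^{n+1}$.

(b) If $n\in\mathcal T$, let $x^{n+1}=\sigma_ne^{n+1}$.

(c) Otherwise, let $x^{n+1}=x^n-\alpha_n\langle u^n,x^n\rangle u^n$, where $u^n=s_nx^n/\|x^n\|+(1-s_n^2)^{1/2}e^{n+1}$ and $s_n^2=2^{-n-4}$.

In (a) and (b), $\sigma_n>0$ is chosen so that $\|x^{n+1}\|^2=(\alpha_n-1)\|x^n\|^2$. In (c), $\|x^{n+1}\|^2\ge(1-s_n^2)\|x^n\|^2$. Hence $3/4\le\|x^n\|^2\le1$ for all $n$, and the choice in (a) is possible.

In (a) and (b) we have $x^{n+1}\perp x^n$, so $\|\Delta^n\|^2=\alpha_n\|x^n\|^2\ge3/2$. In all three cases $\ell_n=\langle u^n,\cdot\rangle$. The sequence has no weak limit, because $\langle x^n,e\rangle$ equals $1/4$ on $\mathcal T$ and $0$ elsewhere.

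Put $c_n=2$ for $n\in\mathcal T$. For $n\notin\mathcal T$, choose $c_n\ge2$ inductively so that $\sqrt{c_n-1}\;t_m\ge1$ for all $m<n$. With $\rho_m=1/(\alpha_mc_m)$ we have

$$p^m=(1-\rho_m)x^m+\rho_mx^{m+1},\qquad \|p^m\|\le1,\qquad t_m\ge\rho_m\|\Delta^m\| .$$

We now verify (8).

Let $n\notin\mathcal T$. For $m<n$, (8) holds by the choice of $c_n$. For $m>n$ it suffices to show that $\langle u^n,x^j\rangle\le0$ for all $j>n$. For $j=n+1$ this product equals $(1-\alpha_n)\delta_n\le0$. Each later point is a nonnegative multiple of its predecessor, plus a nonnegative multiple of $e$, plus a vector orthogonal to $u^n$. Since $\langle u^n,e\rangle\le0$, the claim follows by induction.

Let $n\in\mathcal T$. Then $\langle\Delta^n,x^j\rangle$ is at most $1$ for $j=n$, equals $1/16$ for $j\in\mathcal T\setminus\{n\}$, and is nonpositive for $j\notin\mathcal T$. We need $\langle\Delta^n,p^m\rangle\le\|\Delta^n\|\,t_m$ for $m\ne n$. There are three cases.

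- If $m+1\in\mathcal T$, the left side is at most $\rho_m$ and the right side is at least $3\rho_m/2$.
- If $m\in\mathcal T$, the left side is at most $1/16$ and the right side is at least $3/8$.
- For all other $m$, the left side is nonpositive.

Thus (8) holds, and Lemma 9 completes the proof. ∎

**Remark 13** In Lemma 9 the two sets are equidistant from every iterate, and they are exchanged by the reflection $t\mapsto-t$. So the weights of Remark 5, and the deepest surrogate cut, generate the same iterates as equal weights do. Our two-set examples therefore apply to all the explicit weight rules in Remark 3 of Kiwiel and Łopuch (1996).

The sequence $\alpha_n=2-(n+1)^{-1/2}$ satisfies (2) and the assumptions of Theorem 8. Hence their Theorems 19(i) and 24(i) are false as stated, even when $\hat c_n$ is a constant arbitrarily close to 1. Theorem 12 with relaxations $2,2,1,2,2,1,\dots$ disproves their Theorem 19(ii). It also shows that, among nondecreasing relaxations in $[1,2]$, the assumption $\limsup_n\alpha_n<2$ of their Theorem 16(i) cannot be weakened.

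**Remark 14** Two questions remain open. For capped steps and relaxations that are not monotone, Theorems 7 and 8 do not cover all cases. For the remotest-set method, Theorem 7 applies to every family, but Theorem 8(ii) uses infinitely many sets. We do not know the threshold for that method on finite families.
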